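\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\am}{\alpha_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The Complexity of Learning Spherical Gaussian Mixtures\\ at Every Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cost of learning the parameters of a mixture of $k$ identical spherical Gaussians in $\R^n$ depends on the separation $\Delta$ between the means, measured in standard deviations. We determine this dependence, up to a polynomial, for all $n$, $k$ and $\Delta$. For an explicit function $L(n,k,\Delta)$, we give an algorithm whose sample size and running time are polynomial in $e^{L}$, the dimension, the inverse accuracy and the inverse of the smallest weight. We also show that $e^{\Omega(L)}$ samples are necessary. In dimension at least $\log k$, the cost is polynomial at separation $c\sqrt{\log k}$ for every $c>0$, it is $\exp\Theta((\log k/\log\log k)^2)$ at constant separation, and it is $\exp\Theta(k^{2a})$ at separation $k^{-a}$ for $0<a\le 1/2$. The means need not be bounded. The analysis rests on a dimension-free lower bound for the $L^2$ norm of a signed mixture. To obtain it we find a scale at which the spectrum of a weighted kernel matrix grows slowly, and show that a fractional power of that matrix is then nearly diagonal. A further argument handles unknown variance.
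\end{abstract}

\section{Introduction}

Recovering the means and weights of a Gaussian mixture from a sample is one of the oldest problems in statistics. Its computational study began with Dasgupta~\cite{das}, who assumed a separation $\Delta$ of order $\sqrt n$. Vempala and Wang~\cite{vw} lowered the requirement to roughly $k^{1/4}$. Regev and Vijayaraghavan~\cite{rv} showed that in high dimension $\sqrt{\log k}$ is the threshold for polynomial sample complexity. Polynomial time was reached by Liu and Li~\cite{ll} at separation $(\log k)^{1/2+c}$. Diakonikolas and Kane~\cite{dk} reached it at a large multiple of $\sqrt{\log(k/\epsilon)}$ when all distances between means are comparable.

Below the threshold, a sample point cannot be reliably attributed to a component. Belkin and Sinha~\cite{bs} showed that a mixture of $k$ identical spherical Gaussians can nevertheless be learned at any positive separation. Their main theorem treats means in $[-1,1]^n$ and uses a sample of size polynomial in $(nk^2/\epsilon)^{k^3}$, where the accuracy $\epsilon$ is below the minimum distance. General covariances were treated in~\cite{mv,bs2}, and sharp rates for fixed $k$ were found in~\cite{hp,wy,dwyz,hc}. As guarantees for the parameters, all these bounds are at least exponential in $k$. This is unavoidable at separation $k^{-1/2}$~\cite{mv}.

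Three works come closest to the range $k^{-1/2}\ll\Delta\ll\sqrt{\log k}$. Qiao et al.~\cite{qiao} located the threshold for polynomial learnability in low dimension, up to a doubly logarithmic factor. Their algorithm allows any separation, but its cost contains a factor $(n/\epsilon)^{O(n)}$. Do and Dao~\cite{dd} gave a polynomial time improper density estimator with no separation assumption. It does not recover the parameters. Gassiat and Naulet~\cite{gn}, in a study of the estimation of $k$, proved a sharp dimension-free bound on the least eigenvalue of a Gaussian kernel matrix for $\Delta\le k^{-1/2}$. For larger $\Delta$ their bound remains $e^{-O(k)}$. In unrestricted dimension we know of no earlier guarantee for the parameters that is subexponential in $k$, even at $\Delta=1$.

In this paper we treat all separations at once. For $k\ge2$ define
\begin{equation}\label{eq:L}
L(n,k,\Delta)=
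\begin{cases}
\log k+d^2/\Delta^2 & \text{if } k\Delta^2\ge1,\\[2pt]
k\log\big(e/(k\Delta^2)\big) & \text{if } k\Delta^2<1,
\end{cases}
\qquad
d=\min\Big\{n,\ \frac{\log k}{\log(e+\Delta^{-2}\log k)}\Big\}.
\end{equation}
We learn the parameters to accuracy $\epsilon$ with $(ne^L/(\am\epsilon))^{O(1)}$ samples and operations, where $\am$ bounds the weights from below and the exponent is an absolute constant (Theorem~\ref{thm:main}). Conversely, $e^{\Omega(L)}$ samples are needed even for equal weights (Theorem~\ref{thm:optimal}). For $n\ge\log k$ and fixed $a,c>0$, the order of $L$ is as follows.
\begin{center}
\begin{tabular}{c|cccc}
$\Delta$ & $c\sqrt{\log k}$ & $c$ & $k^{-a},\ a\le\frac12$ & $k^{-a},\ a>\frac12$\\[2pt] \hline
\rule{0pt}{12pt}$L$ & $\log k$ & $(\log k/\log\log k)^2$ & $k^{2a}$ & $k\log k$
\end{tabular}
\end{center}
In particular, at no separation is there a superpolynomial gap between the worst-case statistical and computational costs. We do not optimize the degree of the polynomial, so for fixed $k$ the rates of~\cite{wy,dwyz} remain more precise.

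The main new ingredient is the eigenvalue bound of Theorem~\ref{thm:kernel} for $k\Delta^2>1$. It takes the place of the one-dimensional Vandermonde estimate of~\cite{bs}. The second is an algorithm whose cost is polynomial in the inverse of this eigenvalue.

The algorithm uses several known tools. Splitting an observation into independent views is data fission~\cite{fission}. Do and Dao~\cite{dd} used it to assign observations to cells around a list of anchors, and constructed such lists. We include a proof of the version we need, which refines warm starts at decreasing noise levels as in~\cite{gkl}. The recursive compression of tensor powers is due to~\cite{ll,dk}, and the final decomposition is the standard one for multi-view models~\cite{aghkt}. The proof of optimality follows the Borsuk--Ulam method of~\cite{hp,qiao}.

\section{Outline of the argument}

Let $p=\sum_{j=1}^k\alpha_j\N(\mu_j,\sigma^2I)$ be a mixture in $\R^n$ with $k\ge2$, $\alpha_j\ge\am$, and $\|\mu_i-\mu_j\|\ge\Delta\sigma$ for $i\ne j$. The \emph{label} of an observation is the index of its component. Vectors and tensors carry the Euclidean (Frobenius) norm. Logarithms are natural unless a base is shown. The letters $c,C$ and the $O(\cdot)$ notation refer to absolute constants. We count operations on real numbers. Elementary functions and Gaussian random numbers have unit cost, and eigendecompositions have polynomial cost.

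We use three elementary properties of \eqref{eq:L}.
\begin{itemize}
\item If $k\Delta^2\ge1$ then $1/3\le d\le\log k$, and $L=\Theta(k)$ at $k\Delta^2=1$.
\item Dividing $\Delta$ by a constant larger than one multiplies $L$ by at most a constant.
\item Both $\log k$ and $\log(1/\Delta)$ are at most $CL$.
\end{itemize}

\noindent{\bf Parameters:} $k,\am,\Delta$, and, until Section~\ref{sec:var}, $\sigma$.\\
{\bf Input:} an accuracy $\epsilon$ and independent observations from $p$.\\
{\bf Output:} estimates of the means and weights.

\smallskip
\textbf{Step 1.} (Reduction to bounded cells.) Find a list of anchors such that every mean is moderately close to one of them. Start with raw observations, and repeatedly halve the covering radius by denoising.

\textbf{Step 2.} (Construction of features.) In the cell of each anchor, learn a projection onto $k$ dimensions that nearly preserves high tensor powers of the means. This turns an observation into three short vectors. Given the label $j$, they are independent and have a common expectation $f_j$.

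\textbf{Step 3.} (Decomposition.) Recover $f_j$ and $\alpha_j$ from the cross moments of these vectors, and read $\mu_j$ from $f_j$.

\smallskip
Step 3 needs the $f_j$ to be robustly linearly independent. This reduces to a lower bound for the quadratic form $\sum_{i,j}b_ib_je^{-\|x_i-x_j\|^2/2}$ on separated points, which we prove in three stages.
\begin{enumerate}
\item (Many scales.) We attach to $b$ a family of positive definite matrices $K_a$. If the form is very small, then so is $\tr(K_aSK_aS)$ over a long range of $a$, where $S$ is the diagonal matrix of signs of $b$.
\item (Slow growth.) The spectra at neighboring scales are comparable, and each has only $k$ eigenvalues. Hence at some scale $\tr K_a^{\beta/2}$ is not much larger than $\tr K_a^{\beta}$, for a suitable $\beta$. The number of available scales produces the denominator of $d$ in \eqref{eq:L}. Choosing a scale of bounded growth by pigeonhole is familiar from geometric analysis; see, e.g.,~\cite{kleiner}.
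\item (Near diagonality.) At that scale $K_a^{\beta/2}$ nearly commutes with the coordinate functions. Since the points are separated, it is nearly diagonal. This prevents the cancellation found in the first stage.
\end{enumerate}

\section{Main Results}\label{sec:main}

We first describe the reduction in Steps 1 and 2. Let $\Lambda$ be at least a large absolute constant, with $e^\Lambda\ge\max\{n,1/\am\}$. In particular $e^\Lambda\ge k$. Put
\[
r=32\sqrt\Lambda,\qquad M=\lceil e^{2\Lambda}\rceil,\qquad m=\lceil e^{C_0\Lambda}\rceil,
\]
where $C_0$ is a large absolute constant. The data will be rescaled so that the components have standard deviation $\rho\le1/7$, and $\mu_j$ then denotes the rescaled mean. No constant in Lemmas~\ref{lem:compress} and~\ref{lem:cover} depends on $\rho$.

\paragraph{Views.} Let $X\sim\N(\mu,\rho^2I)$, and let $g_1,\dots,g_l$ be independent standard Gaussian vectors with average $\bar g$. Computing covariances shows that the $l$ \emph{views} $X+\rho\sqrt l\,(g_t-\bar g)$ are independent with law $\N(\mu,l\rho^2I)$. We split each observation into six views $U,V,U',V',U'',V''$. They are independent given the label, and have variance $6\rho^2\le1/8$.

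\paragraph{Cells.} An \emph{$r$-cover} is a list of $M$ points, called anchors, such that every mean is within $r$ of one of them. The algorithm \emph{selects} the anchor nearest to $U$. In the analysis we use an \emph{ideal} selector. It makes the same choice, except that it selects nothing when that anchor is farther than $2r$ from the mean of the observation's component.

For an $r$-cover, the Voronoi cell of such a distant anchor lies in a half-space at distance at least $r/2$ from the mean. So for each label the two selectors disagree with probability at most
\begin{equation}\label{eq:leak}
M\exp\big(-r^2/(48\rho^2)\big)\le 0.01 .
\end{equation}

\paragraph{Features.} Fix an anchor $z$. Let $\chi$ be the indicator that the ideal selector picks $z$, and let $h_j=\E[\chi\mid j]$. Split $V$ into $m$ views and add independent noise, to obtain $V_1,\dots,V_m$ of variance $m/8$. Define
\begin{equation}\label{eq:Y}
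Y=\chi\bigotimes_{t=1}^m\Big(1,\frac{2(V_t-z)}{\sqrt m}\Big),\qquad
\phi_j=\E[Y\mid j]=h_j\Big(1,\frac{2(\mu_j-z)}{\sqrt m}\Big)^{\otimes m}.
\end{equation}
We add a subscript $z$ when the anchor varies. Since $\chi=0$ unless $\|\mu_j-z\|\le2r$, Lemma~\ref{lem:second} in the Appendix gives
\begin{equation}\label{eq:var}
\E[\ip{T}{Y}^2\mid j]\le e^{32r^2}\|T\|^2\quad\text{for every tensor } T .
\end{equation}
The same bound holds if only the first $s\le m$ factors are kept. The next two lemmas use the ideal selector and are proved in Appendix~\ref{app:sample}.

\begin{lemma}[Reduction to $k$ dimensions]\label{lem:compress}
Given an $r$-cover and $\zeta\in(0,1)$, one can compute a matrix $\Pi_z$ with at most $k$ orthonormal rows for each anchor $z$, such that with probability at least $1-e^{-\Lambda}$,
\[
\|(I-\Pi_z^{\top}\Pi_z)\phi_{z,j}\|\le\zeta\quad\text{for all } z,j .
\]
This takes $(e^\Lambda/\zeta)^{O(1)}$ samples and operations. Each $\Pi_z$ is stored implicitly, and can be applied to a product tensor in $e^{O(\Lambda)}$ operations.
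\end{lemma}

\begin{lemma}[Reduction to bounded cells]\label{lem:cover}
For data of standard deviation $\rho_0\le1/7$, an $r$-cover can be found with probability at least $0.99$ using $e^{O(\Lambda)}$ samples and operations. On this event, the selector is only used with $r$-covers of data rescaled to some $\rho\le\rho_0$.
\end{lemma}

Next we state the lower bound, which is proved in Section~\ref{sec:kernel}.

\begin{theorem}[Lower bound in $\R^n$]\label{thm:kernel}
Let $x_1,\dots,x_k\in\R^n$ have mutual distances at least $\Delta$. Then the matrix $G_{ij}=e^{-\|x_i-x_j\|^2/2}$ satisfies $\lambda_{\min}(G)\ge e^{-CL(n,k,\Delta)}$.
\end{theorem}

Taking $x_j=\mu_j/(\sqrt2\sigma)$ gives
\[
\Big\|\sum_jb_j\N(\mu_j,\sigma^2I)\Big\|_{L^2}^2\ge(4\pi\sigma^2)^{-n/2}e^{-O(L)}\|b\|^2
\]
for all real coefficients $b$. We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let $p=\sum_{j=1}^k\alpha_j\N(\mu_j,\sigma^2I)$ be a mixture in $\R^n$ with $\alpha_j\ge\am$ and $\|\mu_i-\mu_j\|\ge\Delta\sigma$ for $i\ne j$. There is an algorithm that, given $k,\am,\Delta,\sigma$ and $\epsilon,\delta\in(0,1)$, uses at most
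\[
\Big(\frac{n\,e^{L(n,k,\Delta)}}{\am\,\epsilon}\Big)^{C}\log^2\frac2\delta
\]
samples and operations. With probability at least $1-\delta$ its output satisfies, after relabeling, $\|\hat\mu_j-\mu_j\|\le\epsilon\sigma$ and $|\hat\alpha_j-\alpha_j|\le\epsilon$ for all $j$.
\end{theorem}

\begin{proof}
Rescale the data to standard deviation $\rho_0\le1/7$, an absolute constant chosen below. Assume that $\Lambda$ is so large that $e^{-\Lambda}\le\rho_0\epsilon/3$ and that the matrix $G$ of the rescaled points $2\mu_j$ has $\lambda_{\min}(G)\ge e^{-\Lambda}$. We first analyze the algorithm with the ideal selector.

\smallskip\noindent\textbf{Features.}
Find an $r$-cover by Lemma~\ref{lem:cover}, and apply Lemma~\ref{lem:compress} with $\zeta=e^{-5\Lambda}$. From the pair $(U,V)$ form the vector
\[
F=\big(\Pi_zY_z,\ \chi_z,\ \chi_z(V-z)\big)_{z},
\]
which has dimension at most $M(k+n+1)$. Form $F'$ and $F''$ in the same way from the other two pairs. Given the label $j$, these three vectors are independent and have the common mean
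\[
f_j=\big(\Pi_z\phi_{z,j},\ h_{z,j},\ h_{z,j}(\mu_j-z)\big)_z .
\]
By \eqref{eq:var}, their coordinates have conditional second moments at most $e^{O(\Lambda)}$.

\smallskip\noindent\textbf{Linear independence.}
Let $b\in\R^k$ be a unit vector, and choose $i$ with $b_i^2\ge1/k$. By \eqref{eq:leak} some anchor $z$ has $h_i\ge1/(2M)$. Put $x_j=\mu_j-z$. Then
\[
\Big\|\sum_jb_j\phi_j\Big\|^2=\sum_{j,l}b_jh_j\,b_lh_l\Big(1+\frac{4\ip{x_j}{x_l}}m\Big)^m .
\]
Only points with $\|x_j\|\le2r$ contribute, and $|(1+y/m)^m-e^y|\le y^2e^{|y|}/m$ for real $y$. The matrix $(e^{4\ip{x_j}{x_l}})$ equals $EGE$ with $E=\diag(e^{2\|x_j\|^2})\succeq I$. Hence, for large $C_0$,
\[
\Big\|\sum_jb_j\phi_j\Big\|^2\ge\frac{e^{-\Lambda}}{4kM^2}-\frac{k(16r^2)^2e^{16r^2}}{m}\ge e^{-7\Lambda}.
\]
Applying $\Pi_z$ lowers the norm by at most $\sqrt k\,\zeta$. So the singular values of $[f_1,\dots,f_k]$ lie between $e^{-4\Lambda}$ and $e^{O(\Lambda)}$.

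\smallskip\noindent\textbf{Decomposition.}
We have $\E[F\otimes F']=\sum_j\alpha_jf_j^{\otimes2}$ and $\E[F\otimes F'\otimes F'']=\sum_j\alpha_jf_j^{\otimes3}$. Estimate both by sample averages. By Chebyshev's inequality and Lemma~\ref{lem:tensor}, we recover all $\alpha_j$ and $f_j$ within $e^{-4\Lambda}$ with probability $0.98$, at cost $e^{O(\Lambda)}$.

For each $j$, take the anchor $z$ with the largest estimate of $h_{z,j}$. This estimate is at least $1/(2M)$. Divide the estimate of $h_{z,j}(\mu_j-z)$ by it and add $z$. The result is within $O(rMe^{-4\Lambda})\le e^{-\Lambda}$ of $\mu_j$.

\smallskip\noindent\textbf{Choice of constants.}
The ideal algorithm succeeds with probability at least $0.9$. It uses at most $e^{C_1\Lambda}$ samples and operations, where $C_1$ does not depend on $\rho_0$. Run the real algorithm with the same data and random numbers. By \eqref{eq:leak}, the probability that the two runs diverge before the ideal one has failed is at most
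\[
3e^{C_1\Lambda}M\exp\big(-1024\Lambda/(48\rho_0^2)\big).
\]
Fix the absolute constant $\rho_0$ so that this is below $0.01$. By Theorem~\ref{thm:kernel}, all the assumptions on $\Lambda$ then hold with $\Lambda=C(L+\log(n/(\am\epsilon)))$.

One run thus has accuracy $\epsilon/3$ with probability at least $0.89$. Make $O(\log(2/\delta))$ independent runs. Return an output that agrees within $2\epsilon/3$, up to relabeling, with more than half of the outputs. Agreement is tested by bipartite matching. With probability $1-\delta$ more than half of the runs are accurate. In that case such an output exists, and any such output has accuracy $\epsilon$.
\end{proof}

The function $L$ cannot be improved by more than a constant factor.

\begin{theorem}\label{thm:optimal}
Let $n\ge1$, $k\ge2$ and $\Delta>0$. Suppose that an estimator uses $N$ samples and, for every mixture in $\R^n$ with $k$ equal weights, $\sigma=1$ and separation at least $\Delta$, finds all means within $\Delta/5$ with probability at least $2/3$. Then $N\ge c\,e^{cL(n,k,\Delta)}$.
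\end{theorem}

The proof is in Appendix~\ref{app:optimal}. Together the two theorems give the following.

\begin{corollary}
For equal weights, $n\le k^{O(1)}$, accuracy $\min\{1,\Delta\}/5$ and success probability $2/3$, the sample complexity and the arithmetic complexity of learning the means are both $e^{\Theta(L(n,k,\Delta))}$ as $L\to\infty$.
\end{corollary}

\subsection{Lower Bound in the Dimension-Free Setting}\label{sec:kernel}

We must bound $b^\top Gb$ from below for unit vectors $b$. By continuity we may assume that no $b_j$ vanishes. Relabel and translate so that $|b_1|$ is largest and $x_1=0$. Put
\[
c_j=\frac{b_je^{-\|x_j\|^2/2}}{\sum_i|b_i|e^{-\|x_i\|^2/2}},\qquad
T_s=\sum_jc_jx_j^{\otimes s},\qquad
\eta=\sum_{i,j}c_ic_je^{\ip{x_i}{x_j}}=\sum_{s\ge0}\frac{\|T_s\|^2}{s!}.
\]
Then $\sum_j|c_j|=1$, $|c_1|\ge1/k$ and $b^\top Gb\ge\eta/k$. So it suffices to bound $\eta$ from below.

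Let $\omega_{ij}=\|x_i\|^2+\|x_j\|^2-\ip{x_i}{x_j}$, which is nonnegative. For $a>0$ and complex $w$ define
\[
K_a=\Big(\sqrt{|c_ic_j|}\,e^{-a\omega_{ij}}\Big)_{i,j},\qquad
Z_a(\beta)=\tr K_a^\beta,\qquad
Q(w)=\sum_{i,j}c_ic_je^{-w\omega_{ij}}.
\]
The matrix $K_a$ is a diagonal scaling of a Gaussian kernel matrix at distinct points, so it is positive definite. Its trace is at most $1$ and its $(1,1)$ entry is $|c_1|$. Therefore
\begin{equation}\label{eq:Zrange}
1/k\le Z_a(\beta)\le k\qquad(0<\beta\le1).
\end{equation}

The first lemma transfers the smallness of $\eta$ to all scales. The dimension does not appear because every trace in the proof is that of a matrix of rank at most $k$.

\begin{lemma}\label{lem:continue}
If $2k\eta\le1$, then $|Q(w)|\le(2k\eta)^{1/(24w)}$ for all real $w\ge1$.
\end{lemma}

\begin{proof}
Let $T$ be a unit tensor of order $l$. The matrix $\sum_jc_j\ip{T}{x_j^{\otimes l}}\,x_j^{\otimes s}(x_j^{\otimes s})^\top$ has rank at most $k$. It is a contraction of $T_{2s+l}$ with $T$, so its Frobenius norm is at most $\|T_{2s+l}\|$. Its trace is therefore at most $\sqrt k\,\|T_{2s+l}\|$. Maximizing over $T$ gives
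\[
\Big\|\sum_jc_j\|x_j\|^{2s}x_j^{\otimes l}\Big\|\le\sqrt k\,\|T_{2s+l}\|\le\sqrt{k\eta\,(2s+l)!}.
\]
If $s+s'+l=t$, the Cauchy--Schwarz inequality now yields
\[
\Big|\sum_{i,j}c_ic_j\|x_i\|^{2s}\|x_j\|^{2s'}\ip{x_i}{x_j}^l\Big|\le k\eta\sqrt{(2t)!}\le k\eta\,2^t\,t!.
\]
Expanding $\omega_{ij}^t$ produces $3^t$ such terms. Hence $|Q(w)|\le k\eta\sum_t(6|w|)^t\le2k\eta$ for $|w|\le1/12$.

The function $Q$ is entire, and $|Q|\le1$ on the closed right half-plane. Seen from a real point $w\ge1$, the segment $[-\mathrm i/12,\mathrm i/12]$ has harmonic measure $\frac2\pi\arctan\frac1{12w}\ge\frac1{24w}$. Since $\log|Q|$ is subharmonic and bounded above, it is at most its Poisson integral, and the claim follows.
\end{proof}

We also need two spectral inequalities, proved in Section~\ref{sec:spectral}. Let $0<\beta\le1$, and let $\lambda_1\ge\dots\ge\lambda_k$ be the eigenvalues of $K_a$. Then
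\begin{align}
Z_a(\beta/2)&\le\sqrt2\,Z_{a/8}(\beta/8),\label{eq:scale}\\
\sum_{i,j}(K_a^{\beta/2})_{ij}^2\,\|x_i-x_j\|^2&\le\frac{2\beta^2}{a}\sum_p\lambda_p^\beta\log_2\frac1{\lambda_p}.\label{eq:comm}
\end{align}

\begin{lemma}\label{lem:core}
Suppose $u=\Delta^{-2}\log k\ge32$. Let $J=\lfloor\log_{32}u\rfloor$ and $D=1+2(\log k)/J$. Then $\eta\ge(2k)^{-1}\exp(-CD^2/\Delta^2)$.
\end{lemma}

\begin{proof}
We may assume $2k\eta\le1$. Since $J^2\le4^J$, we have $8^J\le u/J^2$.

\smallskip\noindent\textbf{A scale of slow growth.}
For $0\le i\le J$ put $a_i=8^i$ and $\beta_i=a_i\Delta^2/(24D)$. Then $\beta_i\le(\log k)/(24J^2D)\le1$. By \eqref{eq:Zrange}, the $J$ ratios $Z_{a_{i-1}}(\beta_{i-1})/Z_{a_i}(\beta_i)$ have product at most $k^2$. So one of them is at most $k^{2/J}=e^{D-1}$. Fix that $i$, and write $a,\beta,K,Z$ for $a_i,\beta_i,K_{a_i},Z_{a_i}$. By \eqref{eq:scale},
\begin{equation}\label{eq:doubling}
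Z(\beta/2)\le e^DZ(\beta).
\end{equation}

\noindent\textbf{Near diagonality.}
Under the probability weights $\lambda_p^\beta/Z(\beta)$, the mean of $\lambda_p^{-\beta/2}$ is at most $e^D$ by \eqref{eq:doubling}. By Jensen's inequality, the mean of $\log(1/\lambda_p)$ is at most $2D/\beta$. Put $A=K^{\beta/2}$. Then \eqref{eq:comm} and the separation of the points give
\begin{equation}\label{eq:diag}
\sum_{i\ne j}A_{ij}^2\le\frac{6\beta D}{a\Delta^2}Z(\beta)=\frac{Z(\beta)}4,
\qquad\text{whereas}\qquad\sum_{i,j}A_{ij}^2=Z(\beta).
\end{equation}

\noindent\textbf{No cancellation.}
Let $S=\diag(\operatorname{sign}c_j)$, and let $e_p$ be orthonormal eigenvectors of $K$. Define
\[
\Phi(\gamma)=\tr(K^{\gamma/2}SK^{\gamma/2}S)
=\sum_{i,j}S_{ii}S_{jj}(K^{\gamma/2})_{ij}^2
=\sum_{p,q}\ip{e_p}{Se_q}^2(\lambda_p\lambda_q)^{\gamma/2}.
\]
The last expression shows that $\log\Phi$ is convex. The middle one, together with \eqref{eq:diag} and \eqref{eq:doubling}, shows that
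\[
\Phi(2)=Q(2a),\qquad\Phi(\beta)\ge\frac{Z(\beta)}2\ge\frac1{2k},\qquad
\Phi(\beta/2)\le Z(\beta/2)\le e^{2D}\Phi(\beta).
\]
By convexity, the slope of $\log\Phi$ to the right of $\beta$ is at least $-4D/\beta$. Hence
\[
Q(2a)\ge\frac1{2k}e^{-8D/\beta}=\frac1{2k}\exp\Big(-\frac{192D^2}{a\Delta^2}\Big).
\]
Comparing with Lemma~\ref{lem:continue} gives
\[
\log\frac1{2k\eta}\le48a\log(2k)+\frac{9216D^2}{\Delta^2}.
\]
Finally, $a\log(2k)\le2u(\log k)/J^2\le D^2/\Delta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
Suppose $k\Delta^2\ge1$. Put $u=\Delta^{-2}\log k$ and $d_0=\log k/\log(e+u)\ge1/3$. If $u\ge32$, then $D=O(d_0)$ in Lemma~\ref{lem:core}. If $u<32$, apply that lemma with the smaller separation $\sqrt{(\log k)/32}$, for which its exponent is $O(\log k)$. In both cases
\[
\lambda_{\min}(G)\ge\exp\big(-C(\log k+d_0^2/\Delta^2)\big).
\]
This is the theorem when $n\ge d_0$. When $n<d_0$ we have $n\le\log k$, and the theorem follows from Lemma~\ref{lem:lowdim}. The case $k\Delta^2<1$ is Lemma~\ref{lem:tiny}.
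\end{proof}

\subsection{Eigenvalues of Weighted Kernel Matrices}\label{sec:spectral}

Expanding the exponential gives $K_a=\sum_{s\ge0}K_{a,s}$, where
\[
(K_{a,s})_{ij}=\sqrt{|c_ic_j|}\;e^{-a\|x_i\|^2-a\|x_j\|^2}\,\frac{a^s\ip{x_i}{x_j}^s}{s!}.
\]
Each $K_{a,s}$ is positive semidefinite, and
\begin{equation}\label{eq:degree}
\sum_{s\ge0}2^s\tr K_{a,s}=\sum_j|c_j|=1 .
\end{equation}

\begin{lemma}
For every $p$ we have $\lambda_p(K_{a/8})\ge(\lambda_p(K_a)/2)^4$. Consequently \eqref{eq:scale} holds.
\end{lemma}

\begin{proof}
Let $\lambda=\lambda_p(K_a)\le1$, and choose the integer $t\ge0$ with $\lambda/2<2^{-t}\le\lambda$. Put $H=\sum_{s\le t}K_{a,s}$. By \eqref{eq:degree}, $\tr(K_a-H)\le2^{-t-1}$, so $\lambda_p(H)\ge\lambda/2$.

With $E=\diag(e^{7a\|x_j\|^2/8})\succeq I$ we have $K_{a/8,s}=8^{-s}EK_{a,s}E$. Thus $K_{a/8}\succeq8^{-t}EHE$. The matrix $EHE$ has the same eigenvalues as $H^{1/2}E^2H^{1/2}\succeq H$. Hence $\lambda_p(K_{a/8})\ge8^{-t}\lambda/2\ge(\lambda/2)^4$. Raising this to the power $\beta/8$ and summing over $p$ gives \eqref{eq:scale}.
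\end{proof}

\begin{lemma}
Inequality \eqref{eq:comm} holds.
\end{lemma}

\begin{proof}
For $1\le v\le n$, let $X_v$ be the diagonal matrix of the $v$-th coordinates of $x_1,\dots,x_k$. Let $e_p$ be orthonormal eigenvectors of $K_a$, and put $W_{pq}=\sum_v\ip{e_p}{X_ve_q}^2=W_{qp}$. The left side of \eqref{eq:comm} equals
\begin{equation}\label{eq:commutator}
\sum_v\|X_vK_a^{\beta/2}-K_a^{\beta/2}X_v\|_F^2=\sum_{p,q}W_{pq}\big(\lambda_q^{\beta/2}-\lambda_p^{\beta/2}\big)^2 .
\end{equation}
Comparing entries shows that $a\sum_vX_vK_aX_v=\sum_ssK_{a,s}$.

Fix $p$. The numbers $\pi_s=\ip{e_p}{K_{a,s}e_p}/\lambda_p$ form a probability distribution, and $\sum_s2^s\pi_s\le1/\lambda_p$ by \eqref{eq:degree}. By Jensen's inequality,
\begin{equation}\label{eq:row}
a\sum_qW_{pq}\lambda_q=\lambda_p\sum_ss\pi_s\le\lambda_p\log_2(1/\lambda_p).
\end{equation}
For $y\ge1$ we have $0\le y^\beta-1\le\beta y$. Taking $y=\sqrt{\lambda_q/\lambda_p}$ shows that
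\[
(\lambda_q^{\beta/2}-\lambda_p^{\beta/2})^2\le\beta^2\lambda_p^{\beta-1}\lambda_q
\qquad\text{whenever }\lambda_q\ge\lambda_p .
\]
By symmetry, \eqref{eq:commutator} is at most $2\beta^2\sum_p\lambda_p^{\beta-1}\sum_qW_{pq}\lambda_q$. Now apply \eqref{eq:row}.
\end{proof}

\subsection{Estimation of Unknown Variance}\label{sec:var}

Splitting an observation into views requires $\sigma$. When $\sigma$ is unknown we try a grid of values and validate the results, as is done for density estimation in~\cite{dd}. For parameter recovery one must also show that a wrong variance cannot give a good fit. This is the content of Lemma~\ref{lem:varid}.

\smallskip
\textbf{Step 1.} Locate $\sigma$ within a factor $O(k^2)$ from the smallest gap among $k+1$ observations.

\textbf{Step 2.} Run the algorithm of Theorem~\ref{thm:main} for each value in a fine grid. Among the outputs that are separated and have no small weight, choose one that fits the data.

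\textbf{Step 3.} Run the algorithm again with the variance of the chosen output.

\begin{theorem}\label{thm:var}
Theorem~\ref{thm:main} holds, with a larger $C$, when the algorithm is given $k,\am,\Delta,\epsilon,\delta$ but not $\sigma$. The algorithm also returns $\hat\sigma$ with $|\hat\sigma/\sigma-1|\le\epsilon$.
\end{theorem}

Appendix~\ref{app:var} contains the proof.

\appendix
\section*{Appendix}

\section{Auxiliary Lemmas}

The first lemma is a form of the classical dimension-dependent bound of~\cite{nw}.

\begin{lemma}\label{lem:lowdim}
In Theorem~\ref{thm:kernel}, $\lambda_{\min}(G)\ge\frac14e^{-6nv}$, where $v=\max\{1,6n/\Delta^2\}$.
\end{lemma}

\begin{proof}
Let $b$ be a unit vector, let $B(\xi)=\sum_jb_je^{\mathrm i\ip{\xi}{x_j}}$, and let $\gamma_t$ be the density of $\N(0,tI)$. Then
\[
H(t):=\int|B|^2\gamma_t=\sum_{i,j}b_ib_je^{-t\|x_i-x_j\|^2/2}.
\]
By volume, for $l\ge1$ at most $(2l+3)^n\le5^{ln}$ of the points lie within $(l+1)\Delta$ of a given one. For $t\ge v$, the off-diagonal row sums are therefore at most $\sum_{l\ge1}(5e^{-3})^{ln}\le1/2$. Thus $H(v)\ge1/2$ and $H(2v)\le3/2$.

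Outside the ball $\|\xi\|^2\le12nv$ we have $\gamma_v/\gamma_{2v}\le(\sqrt2e^{-3})^n\le1/6$. So the ball contributes at least $1/4$ to $H(v)$. On the ball, $\gamma_1\ge e^{-6nv}\gamma_v$. Hence $b^\top Gb=H(1)\ge e^{-6nv}/4$.
\end{proof}

The next bound is due to Gassiat and Naulet~\cite{gn}, who obtain the exact power of $\Delta$. For completeness we deduce the form we need from the case $k\Delta^2=1$ proved in Section~\ref{sec:kernel}. As in their proof, distant points are removed by affine factors.

\begin{lemma}\label{lem:tiny}
If $\theta=\sqrt k\,\Delta<1$, then $\lambda_{\min}(G)\ge(\theta/e)^{Ck}$.
\end{lemma}

\begin{proof}
Use the notation of Section~\ref{sec:kernel}, and put $y_j=x_j/\theta$. These points are $k^{-1/2}$-separated, so the matrix $(e^{\ip{y_i}{y_j}})$ has least eigenvalue at least $e^{-C_2k}$. Write
\[
P(y)=\prod_{j:\,\|y_j\|>\sqrt k}\Big(1-\frac{\ip{y}{y_j}}{\|y_j\|^2}\Big)=\sum_{l<k}\ip{P_l}{y^{\otimes l}},
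\qquad\|P_l\|\le\binom kl k^{-l/2}.
\]
Let $c_j'=c_jP(y_j)$ and $T_s'=\sum_jc_j'y_j^{\otimes s}$. Then $c_1'=c_1$, and $c'$ is supported on points with $\|y_j\|^2\le k$. So for some $t=O(k)$,
\[
\sum_{s>t}\frac{\|T_s'\|^2}{s!}\le k\|c'\|^2\,2^{-t}e^{2k}\le\tfrac12e^{-C_2k}\|c'\|^2 .
\]
It follows that $\sum_{s\le t}\|T_s'\|^2/s!\ge e^{-C_2k}/(2k^2)$.

On the other hand, $T_s'$ is the sum over $l$ of the contractions of $\theta^{-s-l}T_{s+l}$ with $P_l$. For $s\le t$ this gives
\[
\|T_s'\|\le\theta^{-t-k}\sum_{l<k}\binom klk^{-l/2}\sqrt{\eta\,(s+l)!}
\le\theta^{-t-k}\sqrt{\eta\,s!}\,\Big(1+\sqrt{1+t/k}\Big)^k .
\]
The two estimates imply $\eta\ge(\theta/e)^{O(k)}$.
\end{proof}

\begin{lemma}\label{lem:second}
Let $v\in\R^n$, and let $g_1,\dots,g_s$ be independent $\N(0,\theta I)$ vectors with $\theta\le1/2$. Then for every tensor $T$,
\[
\E\Big\langle T,\bigotimes_{t=1}^s(1,v+g_t)\Big\rangle^2\le(1+2\|v\|^2)^s\|T\|^2 .
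\]
\end{lemma}

\begin{proof}
The second moment matrix of the product is the tensor power of that of one factor. So it suffices to take $s=1$ and $T=(a,b)$. By the Cauchy--Schwarz inequality, the expectation is
\[
(a+\ip bv)^2+\theta\|b\|^2\le(1+2\|v\|^2)\big(a^2+\tfrac12\|b\|^2\big)+\tfrac12\|b\|^2\le(1+2\|v\|^2)\|T\|^2.\qedhere
\]
\end{proof}

The last lemma is standard; see~\cite{aghkt}.

\begin{lemma}\label{lem:tensor}
Let $P\ge2$. Suppose that $[f_1,\dots,f_k]$ has at most $P$ rows and has $k$ singular values in $[1/P,P]$, and that $\alpha_j\in[1/P,1]$. Suppose we are given $\Sigma_2=\sum_j\alpha_jf_j^{\otimes2}$ and $\Sigma_3=\sum_j\alpha_jf_j^{\otimes3}$ with error at most $\zeta\le P^{-C}$. Then with probability $0.99$ and in $P^{O(1)}$ operations, one can find all pairs $(\alpha_j,f_j)$ within $P^{O(1)}\zeta$, up to relabeling.
\end{lemma}

\begin{proof}
Symmetrize the estimates $\hat\Sigma_2,\hat\Sigma_3$, and write $\approx$ for equality up to $P^{O(1)}\zeta$. By Weyl's inequality, the top $k$ eigenvalues of $\hat\Sigma_2$ are at least $P^{-3}/2$. The corresponding eigenpairs give a matrix $W$ of norm $P^{O(1)}$ with $W^\top\hat\Sigma_2W=I_k$.

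The $k$ vectors $o_j=\sqrt{\alpha_j}\,W^\top f_j\in\R^k$ satisfy $\sum_jo_jo_j^\top\approx I$. By polar decomposition, $o_j\approx q_j$ for an orthonormal basis $(q_j)$. Hence
\[
\hat\Sigma_3(W,W,W)\approx\sum_j\alpha_j^{-1/2}q_j^{\otimes3}.
\]
Contract one index with a standard Gaussian vector $g$. On the right this gives a matrix with eigenvectors $q_j$. Its eigenvalues $\alpha_j^{-1/2}\ip g{q_j}$ are independent Gaussians of variance at least one. With probability $0.99$, all their gaps exceed $1/(100k^2)$ and $\|g\|\le20\sqrt k$.

By the Davis--Kahan theorem, the computed eigenvectors are then $\approx\pm q_j$. Evaluating the tensor at them gives $\approx\pm\alpha_j^{-1/2}$, which determines the signs and the weights. Finally, $\hat\Sigma_2Wq_j\approx\sqrt{\alpha_j}\,f_j$.
\end{proof}

\section{Finite Sample Bounds for the Reduction}\label{app:sample}

\begin{proof}[Proof of Lemma~\ref{lem:compress}]
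Fix an anchor $z$. Let $Y_s$ and $\phi_{j,s}$ be defined as in \eqref{eq:Y} with only the first $s$ factors. Let $Y_s'$ be built in the same way from $(U',V')$. Start with $\Pi_0=1$. Given $\Pi_{s-1}$, put $R=\Pi_{s-1}\otimes I_{n+1}$ and consider
\[
\Sigma=\E\big[(RY_s)(RY_s')^\top\big]=\sum_j\alpha_j(R\phi_{j,s})(R\phi_{j,s})^\top .
\]
This matrix has order at most $k(n+1)$ and rank at most $k$. By \eqref{eq:var} and conditional independence, each entry of the random matrix has second moment at most $e^{64r^2}$. By Chebyshev's inequality, a symmetrized average $\hat\Sigma$ over $(e^\Lambda/\xi)^{O(1)}$ fresh observations is within $\xi$ of $\Sigma$, except with probability $e^{-\Lambda}/(mM)$.

Let the rows of $B_s$ be the top $k$ eigenvectors of $\hat\Sigma$, or all of them if there are fewer. Set $\Pi_s=B_sR$, which has orthonormal rows. By Weyl's inequality, $v^\top\Sigma v\le2\xi$ for every unit vector $v$ orthogonal to the rows of $B_s$. Thus
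\[
\|(I-B_s^\top B_s)R\phi_{j,s}\|^2\le2\xi/\am .
\]
Consider the loss $\ell_s=\|\phi_{j,s}\|^2-\|\Pi_s\phi_{j,s}\|^2$. It vanishes if $h_j=0$. Otherwise $\|\mu_j-z\|\le2r$, and so
\[
\ell_0=0,\qquad\ell_s\le(1+16r^2/m)\,\ell_{s-1}+2\xi/\am .
\]
Hence $\ell_m\le2m\xi e^{16r^2}/\am$. Choose $\xi$ so that this bound equals $\zeta^2$, and take $\Pi_z=\Pi_m$. To apply $\Pi_z$ to a product tensor, absorb one factor at a time using $B_1,\dots,B_m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Let $t_0=\lceil\log_2n\rceil$, and shrink the data to standard deviation $\rho=2^{-t_0}\rho_0$. An observation is then within $2\rho\sqrt n\le r$ of its mean with probability at least $1/2$. So $M$ observations form an $r$-cover except with probability $k(1-\am/2)^M\le e^{-\Lambda}$.

We show below how to turn an $r$-cover into an $r/2$-cover, at cost $e^{O(\Lambda)}$ and with failure probability $3e^{-\Lambda}$. After each such round we double the data and the anchors. After $t_0=O(\Lambda)$ rounds the lemma follows.

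\smallskip\noindent\textbf{One round.}
Apply Lemma~\ref{lem:compress} with $\zeta=e^{-C\Lambda}$, for a large $C$. For every anchor $z$, estimate
\[
a=\E[\Pi Y]=\sum_j\alpha_j\Pi\phi_j,\qquad
B=\E[(V'-z)(\Pi Y)^\top]=\sum_j\alpha_j(\mu_j-z)(\Pi\phi_j)^\top .
\]
By \eqref{eq:var} and Chebyshev's inequality, $e^{O(\Lambda)}$ observations give all the estimates $\hat a,\hat B$ within $\zeta$, except with probability $e^{-\Lambda}$.

Now take a fresh observation, and let $z$ be the anchor selected by $U$. Split $V$ into $m$ views and add noise, this time to obtain $\tilde V_1,\dots,\tilde V_m$ of variance $m$. Output the point
\begin{equation}\label{eq:denoise}
z+\frac{\hat B\,\Pi\psi}{\ip{\hat a}{\Pi\psi}},\qquad\text{where}\quad
\psi=\bigotimes_{t=1}^m\Big(1,\frac{\tilde V_t-z}{2\sqrt m}\Big).
\end{equation}
If this is undefined, output any point. The new list consists of $M$ independent outputs. We claim that, given the label $i$, an output is within $r/2$ of $\mu_i$ with probability at least $1/2$. As above, the new list is then an $r/2$-cover except with probability $e^{-\Lambda}$.

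\smallskip\noindent\textbf{The exact quotient.}
By \eqref{eq:leak}, with probability at least $0.98$ an anchor with $h_i\ge1/(100M)$ is selected. Condition on this anchor and translate it to the origin. This does not affect the law of the $\tilde V_t$. Only indices with $h_j>0$ matter, and these have $\|\mu_j\|\le2r$. We have
\[
\ip{\phi_j}\psi=h_jw_j,\qquad w_j=\prod_{t=1}^m(1+\xi_{jt}),\qquad\xi_{jt}=\ip{\mu_j}{\tilde V_t}/m .
\]
For fixed $j$, the $\xi_{jt}$ are independent with law $\N(\ip{\mu_j}{\mu_i}/m,\|\mu_j\|^2/m)$. So $\E\sum_t|\xi_{jt}|^3=O(r^3/\sqrt m)$, and $\sum_t\xi_{jt}^2$ has mean $\|\mu_j\|^2+O(r^4/m)$ and variance $O(r^4/m)$. For large $C_0$, with probability $0.99$ every $j$ satisfies
\[
\sum_t|\xi_{jt}|^3\le\frac18,\qquad\Big|\sum_t\xi_{jt}^2-\|\mu_j\|^2\Big|\le1 .
\]
Write the average of the $\tilde V_t$ as $\mu_i+g$, where $g$ is standard Gaussian. Since $|\log(1+\xi)-\xi+\xi^2/2|\le|\xi|^3$ for $|\xi|\le1/2$, each $w_j$ is positive and
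\[
\big|\log w_j-\ip{\mu_j}{\mu_i+g}+\|\mu_j\|^2/2\big|\le1 .
\]
In particular $\log(w_j/w_i)\le2-\|\mu_j-\mu_i\|^2/2+\ip{\mu_j-\mu_i}g$.

Call $j$ far if $\|\mu_j-\mu_i\|\ge r/4$. Except with probability $ke^{-r^2/512}\le e^{-\Lambda}$, every far $j$ has $\ip{\mu_j-\mu_i}g\le\|\mu_j-\mu_i\|^2/4$, and hence $w_j\le e^{2-16\Lambda}w_i$. With probability $0.99$ we also have $\ip{\mu_i}g\ge-3\|\mu_i\|$, and hence $w_i\ge e^{-6}$. On these events consider the weighted average
\begin{equation}\label{eq:posterior}
\frac{\sum_j\alpha_jh_jw_j\,\mu_j}{\sum_j\alpha_jh_jw_j}.
\end{equation}
Its denominator is at least $e^{-4\Lambda}$. The far indices carry a fraction at most $100Me^{2-15\Lambda}\le1/(4r)$ of the weight. Thus \eqref{eq:posterior} is within $r/4+1$ of $\mu_i$.

\smallskip\noindent\textbf{The estimation error.}
The denominators in \eqref{eq:denoise} and \eqref{eq:posterior} differ by
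\[
\Big\langle\Pi^\top(\hat a-a)-\sum_j\alpha_j(I-\Pi^\top\Pi)\phi_j,\ \psi\Big\rangle .
\]
This is a linear functional of $\psi$ of norm at most $2\zeta$. Likewise, each coordinate of the difference of the numerators is a linear functional of norm at most $(1+2r)\zeta$. These functionals were fixed before $\psi$ was drawn.

By Lemma~\ref{lem:second}, $\E\ip T\psi^2\le e^{2r^2}\|T\|^2$. So for large $C$, both differences have norm at most $e^{-5\Lambda}$ with probability $0.99$. The two quotients then differ by at most $1$. Since $r/4+2\le r/2$, the claim follows.
\end{proof}

\section{Optimality of the Sample Size}\label{app:optimal}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
Let $p_+,p_-$ be two admissible mixtures such that some mean of $p_+$ is at least $\Delta/2$ from every mean of $p_-$. The estimator distinguishes them, so $N\|p_+-p_-\|_1\ge2/3$. Moving a single component gives $N\ge k/3$.

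\smallskip\noindent\textbf{Construction.}
Let $l\le n$, $q$ and $t$ be positive integers with $\binom{t+l}l\le q^l\le k$. By volume, a maximal $2\Delta$-separated subset of the ball of radius $2q\Delta$ in $\R^l\subseteq\R^n$ has at least $q^l$ points. Take $q^l$ of them, $y_1,\dots,y_{q^l}$. For $v$ on the boundary of the cube $[-\Delta/4,\Delta/4]^{q^l}$, put $\mu_j^\pm=y_j\pm v_je_1$.

The differences between the moments of degrees $1,\dots,t$ of these two sets are at most $q^l-1$ continuous odd functions of $v$. By the Borsuk--Ulam theorem they have a common zero. Fix such a $v$, and add the same $k-q^l$ remote means to both sets. This gives admissible mixtures $p_\pm$. Since some $|v_j|=\Delta/4$, they satisfy the condition in the first paragraph.

Let $\gamma$ be the standard Gaussian density, and let $T_s=\frac1k\sum_j\big((\mu_j^+)^{\otimes s}-(\mu_j^-)^{\otimes s}\big)$. Then $T_s=0$ for $s\le t$, and $\|T_s\|\le2(3q\Delta)^s$. Put $\kappa=9eq^2\Delta^2/(t+1)$. If $\kappa\le1/2$, then by the Cauchy--Schwarz inequality and $s!\ge(s/e)^s$,
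\begin{equation}\label{eq:close}
\|p_+-p_-\|_1^2\le\int\frac{(p_+-p_-)^2}\gamma=\sum_{s>t}\frac{\|T_s\|^2}{s!}\le8\kappa^{t+1}.
\end{equation}

\noindent\textbf{Case $k\Delta^2\ge1$.}
Take $l=\max\{1,\lfloor d\rfloor\}$, so that $d/2\le l\le3d$, and $q=\lfloor l/(500\Delta^2)\rfloor$. If $q<12$, then $d^2/\Delta^2=O(l)=O(\log k)$, and the bound $N\ge k/3$ suffices.

Otherwise take $t=\lfloor ql/4\rfloor$. Then $\binom{t+l}l\le(e(q/4+1))^l\le q^l$. If $l=1$, then $q\le\Delta^{-2}\le k$. If $l>1$, then $l\le d\le\log k$, so $q^l\le(e+\Delta^{-2}\log k)^d\le k$. Also $\kappa\le36eq\Delta^2/l\le1/2$. By \eqref{eq:close}, $N\ge c\,2^{ql/8}\ge c\,e^{cd^2/\Delta^2}$. The geometric mean of this bound and $N\ge k/3$ gives the claim.

\smallskip\noindent\textbf{Case $10^{-3}<k\Delta^2<1$.}
Here $L=O(k)$. The estimator also meets the hypothesis of the theorem for separation $k^{-1/2}$, so the previous case gives $N\ge ce^{ck}$.

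\smallskip\noindent\textbf{Case $k\Delta^2\le10^{-3}$.}
Take $l=1$, $q=k$ and $t=k-1$. Then $\kappa=9ek\Delta^2\le\sqrt{k\Delta^2}$, and the right side of \eqref{eq:close} is at most $8e^{-L/4}$.
\end{proof}

\section{Estimation of Unknown Variance}\label{app:var}

\begin{lemma}\label{lem:varid}
Let $p$ be as in Theorem~\ref{thm:main}, and let $p'$ be any mixture of Gaussians with common covariance $\sigma'^2I$, where $\sigma'\ge\sigma$. Then
\[
\min\{1,\ \sigma'^2/\sigma^2-1\}\le(ne^L/\am)^C\,\|p-p'\|_1 .
\]
\end{lemma}

\begin{proof}
Scale so that $\sigma=1$, and let $N_j$ be the density of $\N(\mu_j,3I)$.

\smallskip\noindent\textbf{A bounded test function.}
We claim that $\nu:=\|\sum_jb_jN_j\|_1\ge1/P$ for all unit vectors $b$, where $P=(ne^L)^{O(1)}$. We may assume $\nu\le1/2$. Subtract from each $b_j$ their average, to obtain $b'$. Since $|\sum_jb_j|\le\nu$, we have $1/2\le\|b'\|\le1$ and $\|\sum_jb_j'N_j\|_1\le2\nu$.

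The mixtures of the $N_j$ with weights $1/k$ and with weights $(1+b_j'/2)/k$ are thus within $\nu$ in $L^1$. One of their weights differs by at least $k^{-3/2}/4$. Theorem~\ref{thm:main}, with accuracy $\min\{\Delta,k^{-3/2}\}/10$, distinguishes them using $(ne^L)^{O(1)}$ samples. This proves the claim.

By the Hahn--Banach theorem there is a function $f$ with $|f|\le P$ such that $F(x)=\E f(x+\sqrt3\,g)$ equals $1$ at $\mu_1$ and $0$ at the other means. Here $g$ is standard Gaussian.

\smallskip\noindent\textbf{Comparison.}
Put $\tau^2=\sigma'^2-1$ and $v=\|p-p'\|_1$. We may assume $\tau>0$ and $P^2v\le\am/2$. Each of $p,p'$ is the law of $\theta+g$ for some $\theta$ independent of $g$. Under $p'$, the vector $\theta$ has an independent $\N(0,\tau^2I)$ summand.

Split an observation into three views $X_1,X_2,X_3$ using $\rho=1$, and let $\vartheta=\ip{\theta-\mu_1}{e_1}$. The statistics
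\[
f(X_1)f(X_2)\qquad\text{and}\qquad f(X_1)f(X_2)\big(1-e^{3/2}\cos\ip{X_3-\mu_1}{e_1}\big)
\]
are bounded by $P^2$ and $6P^2$. Their expectations are $\E F(\theta)^2$ and $\E[F(\theta)^2(1-\cos\vartheta)]$. Under $p$ these equal $\alpha_1$ and $0$. Under $p'$, therefore,
\[
\E F(\theta)^2\ge\am/2,\qquad\E[F(\theta)^2(1-\cos\vartheta)]\le6P^2v .
\]
Let $s=24P^2v/\am$. Markov's inequality and $|F|\le P$ give $\Pr(1-\cos\vartheta\le s)\ge\am/(4P^2)$.

The density of $\vartheta$ modulo $2\pi$ is at most $1+1/\tau$, so this probability is at most $C\sqrt s\,(1+1/\tau)$. Rearranging gives $\min\{1,\tau^2\}\le CP^6v/\am^3$.
\end{proof}

We use the Scheff\'e tournament in the following form~\cite{dl,dask}. Suppose we are given $H$ densities that can be sampled and evaluated, one of which is within $\gamma$ of $p$ in $L^1$. With $(2H/\gamma)^{O(1)}$ samples and operations, one can select with probability $0.99$ a density within $O(\gamma)$ of $p$.

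\begin{proof}[Proof of Theorem~\ref{thm:var}]
Let $N(\gamma)$ be the cost in Theorem~\ref{thm:main} for separation $\Delta/2$, accuracy $\gamma$ and failure probability $0.01$. Suppose that
\begin{equation}\label{eq:guess}
|\sigma'/\sigma-1|\le c\gamma/(nN(\gamma)).
\end{equation}
Replacing $\sigma$ by $\sigma'$ in $p$ then changes the law of $N(\gamma)$ observations by at most $\gamma/100$ in total variation, by Pinsker's inequality. So the algorithm run with $\sigma'$ on data from $p$ attains accuracy $\gamma$ with probability $0.98$.

\smallskip\noindent\textbf{Step 1.}
Let $s$ be the smallest gap among the first coordinates of $k+1$ observations. Two of the observations share a label. Given the labels, each difference is Gaussian with variance $2\sigma^2$. Hence $c\sigma/k^2\le s\le C\sigma$ with probability $0.99$. We can therefore list $(knN(\gamma)/\gamma)^{O(1)}$ values $\sigma'$, one of which satisfies \eqref{eq:guess}.

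\smallskip\noindent\textbf{Step 2.}
Take $\gamma\le c\min\{\Delta,\am/k\}$. Run the algorithm for each listed $\sigma'$, and normalize the output weights. Discard runs that are undefined, that have a weight below $\am/2$, or that have two means closer than $\Delta\sigma'/4$. With probability $0.98$, the run satisfying \eqref{eq:guess} survives and is within $O(k\gamma)$ of $p$ in $L^1$.

The tournament then selects a surviving mixture within $O(k\gamma)$ of $p$. Let $\hat\sigma$ be its standard deviation. Apply Lemma~\ref{lem:varid}, with whichever of the two mixtures has the smaller variance in the role of $p$. This gives
\[
|\hat\sigma/\sigma-1|\le(ne^L/\am)^{C}\,\gamma
\]
whenever the right side is below $1$.

\smallskip\noindent\textbf{Step 3.}
The factor multiplying $\gamma$ does not depend on $\gamma$. So we can choose $\gamma=(\am\epsilon/(ne^L))^{O(1)}$ such that $\hat\sigma$ satisfies \eqref{eq:guess} for accuracy $\epsilon/6$. This happens with probability at least $0.9$. The median of $O(\log(2/\delta))$ independent values of $\hat\sigma$ has the same property with probability $1-\delta/2$. Run the algorithm $O(\log(2/\delta))$ times with this median, and combine the outputs as in the proof of Theorem~\ref{thm:main}.
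\end{proof}

\end{document}
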